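# Adaptive finite elements for semilinear optimal control problems can converge to a saddle point

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the adaptive finite element method of Allendes, Fuica, Otárola, and Quero for control-constrained semilinear optimal control can converge to a control that is not locally optimal, even if every discrete problem is solved globally. The examples are posed on the unit square. Take any nondecreasing, nonaffine $C^2$ nonlinearity, any regularization parameter, any threshold for maximum marking, and any sufficiently fine uniform initial mesh. We translate the graph of the nonlinearity and choose a smooth desired state and a narrow control box, all depending on that mesh. The resulting problem has exactly two stationary points: a minimizer that satisfies the second order sufficient condition, and a saddle point. Every run of the method converges to the saddle point, and the estimator decays at the optimal rate. Hence the closeness assumption in the known reliability estimate can neither be dropped nor be achieved by running the method.

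## 1. Introduction

This work concerns the limits of a posteriori error control in nonconvex PDE-constrained optimization. Let $\Omega=(0,1)^2$, $\nu>0$, and $y_\Omega\in L^2(\Omega)$, and let $a\in C^2(\mathbb R)$ be nondecreasing. We consider the minimization of

$$J(y,u):=\tfrac12\|y-y_\Omega\|_{L^2(\Omega)}^2+\tfrac\nu2\|u\|_{L^2(\Omega)}^2 \tag{1.1}$$

subject to the state equation

$$-\Delta y+a(y)=u\ \text{ in }\Omega,\qquad y=0\ \text{ on }\partial\Omega, \tag{1.2}$$

and, for real numbers $\mathtt a<\mathtt b$, the constraints

$$u\in\mathbb U_{ad}:=\{v\in L^2(\Omega):\mathtt a\le v\le\mathtt b\text{ a.e.}\}. \tag{1.3}$$

The a priori theory of this problem is well developed. Under uniform refinement, global discrete minimizers accumulate only at global minimizers; see [3] and [1] for convergence and error estimates. When $a$ is affine, the a posteriori theory is equally satisfactory: residual estimators are reliable on every mesh [12], and adaptive methods converge [11, 9].

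For nonlinear $a$, the known reliability estimates are conditional. Liu and Yan [13] assume a strong monotonicity inequality for the derivative of the reduced cost. Allendes, Fuica, Otárola, and Quero [2] introduce an estimator $\mathcal E_{ocp}$ and derive that inequality from two hypotheses. The first is that the local solution $\bar u$ satisfies the second order sufficient condition. The second is that the exact and discrete adjoint states satisfy

$$\|\bar p-\bar p_{\mathscr T}\|_{L^\infty(\Omega)}\le\min\{\nu\mu(2C_{\mathsf M})^{-1},\tau/2\}, \tag{1.4}$$

where $\mu,\tau,C_{\mathsf M}$ describe the second derivative of the cost near $\bar u$. They then prove [2, Theorem 9]

$$\|\nabla(\bar y-\bar y_{\mathscr T})\|_{L^2(\Omega)}+\|\nabla(\bar p-\bar p_{\mathscr T})\|_{L^2(\Omega)}+\|\bar u-\bar u_{\mathscr T}\|_{L^2(\Omega)}\le C\,\mathcal E_{ocp}. \tag{1.5}$$

They also use $\mathcal E_{ocp}$ in an adaptive loop with maximum marking, for which they observe optimal rates. See [7] for recent work on the unregularized problem.

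Some hypothesis must say which local solution is being approximated, but this leaves room for two natural improvements. Estimate (1.5) might hold for the nearest local solution whenever $\bar u_{\mathscr T}$ is a global discrete minimizer. Failing that, the adaptive loop might enforce (1.4) after finitely many steps.

The possibility of an unintended adaptive limit has been recognized in related settings. For eigenvalue problems, Garau, Morin, and Zuppa [8] prove convergence to some eigenvalue, and identify it by assuming that no eigenfunction is a polynomial on an open set. For impedance tomography, Jin, Xu, and Zou [10] obtain subsequential convergence to a solution of the optimality system. Rösch and Wachsmuth [17] develop a test for whether a discrete solution lies near a true local minimizer. We know of no earlier example in which an adaptive method for (1.1)–(1.3) is proved to select a wrong limit.

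We show that both improvements fail. Fix a nondecreasing, nonaffine $C^2$ nonlinearity, $\nu$, and the marking threshold. For each sufficiently fine uniform initial mesh, we construct a translate $a$ of the nonlinearity, a narrow box, and $y_\Omega\in C_c^\infty(\Omega)$ with the following properties (Theorem 6.2).

- The problem has exactly one local minimizer, and it satisfies the second order sufficient condition.
- Whichever discrete stationary points are computed, the iterates converge to a different control, which violates the second order necessary condition.
- The estimator decays exactly like $(\#\mathscr T)^{-1/2}$, and the discrete problems are eventually uniformly convex.

Thus neither the convergence history nor the discrete Hessians reveal the failure. Up to translations, the affine nonlinearities are the only ones for which (1.5) is unconditional.

The idea is to hide a descent direction in a region that is never refined. The difficulty is to prove that the algorithm leaves this region alone. The indicators there need not vanish: they are fed by errors committed elsewhere and amplified by an almost singular Hessian. They must nevertheless stay forever below a threshold that tends to zero. We exploit the fact that, in two dimensions, such pollution is controlled by the largest indicator.

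The paper is organized as follows. Section 2 fixes notation and assumptions, and section 3 collects estimates for a linear problem. In section 4 we describe the algorithm, construct the data, and find all stationary points. Section 5 shows that the center of the square is never refined, and section 6 proves the main theorem. Section 7 contains a variant, a converse, and a perturbation result.

## 2. Notation and assumptions

### 2.1. Notation

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$. For an exponent $s$, $\|\cdot\|_s$ is the norm of $L^s(\Omega)$. For a set $E$, $\|\cdot\|_E$ is the norm of $L^2(E)$. We put

$$d(x):=\operatorname{dist}(x,\partial\Omega),\qquad \Omega_t:=\{d\ge t\},\qquad \phi(x):=2\sin(\pi x_1)\sin(\pi x_2),$$

and $w^\perp:=w-(w,\phi)\phi$. Note that $\|\phi\|=1$ and $8d^2\le\phi\le2\pi d$.

### 2.2. Assumptions

We fix $\nu>0$, a marking threshold $\theta\in(0,1]$, and a nondecreasing, nonaffine $\alpha\in C^2(\mathbb R)$. Changing the signs of $y,u,y_\Omega$ replaces $\alpha(t)$ by $-\alpha(-t)$. We may therefore assume that, at some fixed $t_0$,

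$$\kappa:=-\alpha''(t_0)>0 .$$

Then $c:=\alpha'(t_0)>0$, since $\alpha'\ge0$.

Constants hidden in $\lesssim$ and $O(\cdot)$ depend only on $\alpha$, $t_0$, and $\nu$. Constants denoted $C_H$ may also depend on $\theta$ and on the initial mesh size $H$, but not on the current mesh. In sections 3–6 we assume $H\le H_0(\alpha,\nu,\theta)$, and we decrease $H_0$ finitely many times without comment.

### 2.3. Meshes

The initial mesh $\mathscr T_0$ consists of $n^2$ equal squares, each cut by a diagonal, and $H:=\sqrt2/n$. Let $\mathbb T$ be the set of its conforming refinements by longest edge bisection. All elements are right isosceles triangles. We write $h_T:=\operatorname{diam}T$, and $\mathcal N_T$ for the union of $T$ and its edge neighbors.

Refining a set $\mathscr M\subset\mathscr T$ means passing to the coarsest conforming refinement in which all elements of $\mathscr M$ are bisected. This procedure has two properties.

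- **(M1)** Every bisected element lies in the $5H$-neighborhood of an element of $\mathscr M$.
- **(M2)** Every new element has diameter at least $2^{-1/2}\min_{T\in\mathscr M}h_T$.

Indeed, a bisection propagates only across hypotenuses. The neighbor either shares the hypotenuse, in which case the propagation stops, or is larger by the factor $\sqrt2$.

We call $\mathscr T\in\mathbb T$ *centrally coarse* if it contains every element of $\mathscr T_0$ that lies in $\Omega_{1/3}$.

## 3. The linear problem

### 3.1. Weak formulation and discretization

Let $L:=-\Delta+c$ and $\mathcal B(v,w):=(\nabla v,\nabla w)+c(v,w)$. Let $S$ be the inverse of $L$ with homogeneous Dirichlet conditions. The first eigenvalue of $L$ is $\lambda:=2\pi^2+c$, with eigenfunction $\phi$, and the second is $\lambda+3\pi^2$. Odd reflection and the Calderón–Zygmund estimate give

$$\|Sg\|_{W^{2,s}(\Omega)}\lesssim\|g\|_s,\qquad s\in\{\tfrac{16}{15},2,16\}. \tag{3.1}$$

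In particular, $\|Sg\|_\infty\lesssim\|g\|$ and $\|\nabla Sg\|_\infty\lesssim\|g\|_{16}$.

For $\mathscr T\in\mathbb T$, let $\mathbb V(\mathscr T)\subset H_0^1(\Omega)$ be the space of continuous piecewise linear functions. Let $I$ denote nodal interpolation, $R$ the $\mathcal B$-orthogonal projection onto $\mathbb V(\mathscr T)$, and $S_{\mathscr T}:=RS$. For $w\in H^2(\Omega)\cap H_0^1(\Omega)$ and $e:=w-Rw$, Céa's lemma and duality yield

$$\|e\|+H\|\nabla e\|\lesssim H^2\|D^2w\|. \tag{3.2}$$

With $L$ applied elementwise, the residual indicator is the seminorm

$$\eta_T(e):=\Big(h_T^2\|Le\|_T^2+h_T\|[\![\nabla e\cdot\mathbf n]\!]\|_{\partial T\setminus\partial\Omega}^2\Big)^{1/2}.$$

By the scaled trace inequality,

$$\eta_T(e)\lesssim\|\nabla e\|_{\mathcal N_T}+h_T\|D^2w\|_{\mathcal N_T}+h_T\|e\|_T. \tag{3.3}$$

The following bound is due to Ciarlet and Raviart [4]. We recall the argument to show that grading does not affect it.

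**Lemma 3.1 (maximum norm stability).** *For every $\mathscr T\in\mathbb T$, $\|S_{\mathscr T}g\|_\infty\lesssim\|g\|$.*

*Proof.* Let $w=S_{\mathscr T}g$. For $t\ge0$ put $\psi_t:=I((w-t)_+)$ and $m_t:=|\operatorname{supp}\psi_t|$. Since no angle is obtuse,

$$\|\nabla\psi_t\|^2\le(\nabla w,\nabla\psi_t)=(g-cw,\psi_t)\lesssim\|g\|\|\psi_t\|.$$

Sobolev's inequality gives $\|\psi_t\|\lesssim m_t^{1/2}\|\nabla\psi_t\|$, so $\|\psi_t\|\lesssim m_t\|g\|$. For $s>t$, each element of $\operatorname{supp}\psi_s$ has a vertex at which $\psi_t\ge s-t$. Hence $(s-t)^2m_s\lesssim m_t^2\|g\|^2$, and Stampacchia's iteration lemma bounds $w$ from above. The same argument applies to $-w$. ∎

### 3.2. Local estimates

We need an elementary version of the local energy estimates of [15, 5].

**Lemma 3.2 (Caccioppoli inequality).** *Consider a conforming mesh of right isosceles triangles of $\Omega$ or of $\mathbb R^2$. Let $z$ be continuous and piecewise linear, and let $\zeta\ge0$ be $1$-Lipschitz with bounded support. Put $\zeta_T:=\max_T\zeta$ and $\psi:=I(\zeta^2z)$. If $\int\nabla z\cdot\nabla\psi=\int G\cdot\nabla\psi$ for a vector field $G$, then*

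$$\sum_T\zeta_T^2\|\nabla z\|_T^2\lesssim\sum_T\zeta_T^2\|G\|_T^2+\sum_{T:\ \zeta|_T\text{ nonconstant}}\|z\|_T^2 .$$

*Proof.* On $T$ we have $\psi-\zeta_T^2z=I((\zeta^2-\zeta_T^2)z)$ and $|\zeta^2-\zeta_T^2|\le2\zeta_Th_T$. Inverse estimates give $\|\nabla\psi-\zeta_T^2\nabla z\|_T\lesssim\zeta_T\|z\|_T$, and the left side vanishes if $\zeta|_T$ is constant. Insert this into the assumed identity and use Young's inequality. ∎

For $e=w-Rw$, Galerkin orthogonality says that $(\nabla Ie,\nabla\psi)=(G,\nabla\psi)$ for all $\psi\in\mathbb V(\mathscr T)$, where

$$G(x):=\nabla(Iw-w)(x)+c\Big(\int_{s}^{x_1}e(t,x_2)\,dt,\ 0\Big) \tag{3.4}$$

and $s\in[0,1]$ is arbitrary. Let $0\le\zeta\le1$ be $1$-Lipschitz, and let $\omega_\zeta$ be the union of the elements on which $\zeta\not\equiv0$. Lemma 3.2 with $z=Ie$ and interpolation estimates give

$$\|\zeta\nabla e\|\lesssim\|e\|+(\|\zeta\|_\infty+H)\,H\|D^2w\|_{\omega_\zeta}. \tag{3.5}$$

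**Lemma 3.3 (indicators for loads in $L^{16}$).** *For all $T\in\mathscr T\in\mathbb T$,*

$$\eta_T(Sg-S_{\mathscr T}g)+h_T\|\nabla S_{\mathscr T}g\|_T\lesssim H^{23/16}\|g\|_{16}.$$

*Proof.* Let $w=Sg$, $e=w-Rw$, $r=H^{1/2}$, $x_0\in T$, and $\zeta=(2r-|x-x_0|)_+$. Then $\zeta\ge r$ on $\mathcal N_T$ and $|\omega_\zeta|\lesssim H$. Hölder's inequality and (3.1) give $\|D^2w\|_{\omega_\zeta}\lesssim H^{7/16}\|g\|_{16}$. By (3.5) and (3.2),

$$\|\nabla e\|_{\mathcal N_T}\lesssim(H^{3/2}+H^{23/16})\|g\|_{16}.$$

Now (3.3) bounds the first term. The second is at most $H\|\nabla e\|+H^2\|\nabla w\|_\infty\lesssim H^2\|g\|_{16}$. ∎

### 3.3. A spectral gap

**Lemma 3.4 (first discrete eigenvalue).** *There is an absolute constant $\gamma\in(0,1)$ such that, on every centrally coarse mesh,*

$$\|S_{\mathscr T}g\|\le(\lambda+2\gamma H^2)^{-1}\|g\|.$$

*Proof.* Let $w=t\phi+w^\perp\in\mathbb V(\mathscr T)$. Then $\mathcal B(w,w)-\lambda\|w\|^2\ge\frac35\|\nabla w^\perp\|^2$.

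Let $T\subset\Omega_{1/3}$ be an element of $\mathscr T_0$, with cubic bubble $\varphi_T$. Since $w$ is affine on $T$, we have $(\nabla w^\perp,\nabla\varphi_T)=-2\pi^2t(\phi,\varphi_T)$. Hence $\|\nabla w^\perp\|_T\gtrsim|t|H^2$. There are $\gtrsim H^{-2}$ such elements, so with Poincaré's inequality

$$\|\nabla w^\perp\|^2\gtrsim H^2t^2+\|w^\perp\|^2\ge H^2\|w\|^2.$$

Thus $\mathcal B(w,w)\ge(\lambda+2\gamma H^2)\|w\|^2$. Take $w=S_{\mathscr T}g$. ∎

## 4. A semilinear optimal control problem

### 4.1. Optimality conditions

We recall standard facts; see [19, Chapter 4] and [2, sections 3 and 4]. Each control $u$ has a unique state $y$, and $\|y\|_\infty\lesssim\|u-a(0)\|$. The adjoint state $p\in H_0^1(\Omega)$ solves $-\Delta p+a'(y)p=y-y_\Omega$. The reduced cost $j(u):=J(y,u)$ satisfies $j'(u)w=(p+\nu u,w)$ and

$$j''(u)w^2=\nu\|w\|^2+\big((1-p\,a''(y))z,z\big),\qquad -\Delta z+a'(y)z=w,\quad z\in H_0^1(\Omega). \tag{4.1}$$

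A control $u\in\mathbb U_{ad}$ is *stationary* if $(p+\nu u,w-u)\ge0$ for all $w\in\mathbb U_{ad}$. Equivalently, $u=\Pi_{[\mathtt a,\mathtt b]}(-p/\nu)$, where $\Pi_{[\mathtt a,\mathtt b]}$ is the pointwise projection. The critical cone $C_u$ consists of all $w\in L^2(\Omega)$ such that $w\ge0$ where $u=\mathtt a$, $w\le0$ where $u=\mathtt b$, and $w=0$ where $p+\nu u\ne0$.

A global minimizer exists. Every local minimizer is stationary and satisfies $j''(u)w^2\ge0$ on $C_u$. We call a stationary control that violates this necessary condition a *saddle point*. The *second order sufficient condition* is $j''(u)w^2>0$ on $C_u\setminus\{0\}$; it makes a stationary control a strict local minimizer.

### 4.2. The adaptive method

As in [2], states and adjoint states are approximated by the Galerkin method in $\mathbb V(\mathscr T)$, and controls by piecewise constants in $\mathbb U_{ad}$. Let $j_{\mathscr T}$ be the discrete reduced cost. A discrete triple $(y,p,u)$ is *stationary* if the variational inequality holds for all discrete admissible $w$, that is, if

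$$u|_T=\Pi_{[\mathtt a,\mathtt b]}\Big(-\frac1{\nu|T|}\int_Tp\Big)\qquad\forall\,T\in\mathscr T. \tag{4.2}$$

Local and global discrete minimizers are stationary. The indicators of [2] are

$$\begin{aligned}
\mathcal E_{st,T}^2&:=h_T^2\|u-a(y)\|_T^2+h_T\|[\![\nabla y\cdot\mathbf n]\!]\|_{\partial T\setminus\partial\Omega}^2,\\
\mathcal E_{ad,T}^2&:=h_T^2\|y-y_\Omega-a'(y)p\|_T^2+h_T\|[\![\nabla p\cdot\mathbf n]\!]\|_{\partial T\setminus\partial\Omega}^2,\\
\mathcal E_{ct,T}^2&:=\|\Pi_{[\mathtt a,\mathtt b]}(-p/\nu)-u\|_T^2 .
\end{aligned}$$

Their sum is $\mathcal E_{ocp,T}^2$. Omitting the index $T$ denotes the $\ell^2$-sum over $\mathscr T$. By (4.2),

$$\mathcal E_{ct,T}\le\nu^{-1}h_T\|\nabla p\|_T. \tag{4.3}$$

A *run* starts from $\mathscr T_0$ and repeats the following steps for $k=0,1,\dots$

1. Choose any discrete stationary triple $(y_k,p_k,u_k)$ on $\mathscr T_k$.
2. Choose any nonempty set $\mathscr M_k$ of elements with $\mathcal E_{ocp,T}\ge\theta\max_{T'}\mathcal E_{ocp,T'}$.
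3. Refine $\mathscr M_k$ to obtain $\mathscr T_{k+1}$.

With $\theta=2^{-1/2}$, this includes Algorithm 1 of [2] with exact solves, as long as the estimator is nonzero.

### 4.3. Construction of the data

Let $\delta:=H^{3/4}$. Choose $\chi\in C_c^\infty(\Omega)$ with $0\le\chi\le1$, $\chi=1$ on $\Omega_\delta$, and $|D^m\chi|\lesssim\delta^{-m}$ for $m=1,2$. With $\gamma$ from Lemma 3.4, define

$$\Lambda:=\lambda+\gamma H^2,\qquad \mathtt a:=\frac{1+\nu\Lambda^2}{\kappa\nu},\qquad a(t):=\alpha(t_0+t)-\alpha(t_0)+\mathtt a, \tag{4.4}$$

$$p^\circ:=-\nu\mathtt a\chi,\qquad y_\Omega:=-Lp^\circ,\qquad\mathtt b:=\mathtt a+\beta. \tag{4.5}$$

Here $\beta\in(0,H^3]$ is chosen so small that the remainder $f(t):=a(t)-\mathtt a-ct$ satisfies

$$|f''(t)+\kappa|\le H^3\qquad\text{for }|t|\le\sqrt\beta. \tag{4.6}$$

Note that $f(0)=f'(0)=0$. All states below are $O(\beta)$ in the maximum norm, so (4.6) applies to them. Translating $\alpha$ amounts to imposing a constant Dirichlet value and a constant source.

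The constant control $u^\circ:=\mathtt a$ has state $0$ and adjoint state $p^\circ$. It is stationary, because

$$p^\circ+\nu u^\circ=\nu\mathtt a(1-\chi)\ge0. \tag{4.7}$$

Its Hessian is

$$Q(w):=j''(u^\circ)w^2=\nu\|w\|^2+(W\,Sw,Sw),\qquad W:=1+\kappa p^\circ .$$

The weight satisfies $-\nu\Lambda^2\le W\le1$, with $W=-\nu\Lambda^2$ on $\Omega_\delta$. The number $\Lambda$ lies strictly between the first eigenvalue of $L$ and its approximation on any centrally coarse mesh.

### 4.4. Stationary points

**Theorem 4.1 (two stationary points).** *For the data (4.4)–(4.6), there are exactly two stationary controls. One is the saddle point $u^\circ$. The other is the global minimizer $\bar u$. It satisfies the second order sufficient condition, equals $\mathtt b$ on a nonempty open set, and obeys $\|\bar u-u^\circ\|\gtrsim\beta$.*

*Proof.* We proceed in four steps.

*Step 1: linearization.* Let $u_1,u_2\in\mathbb U_{ad}$ and $w=u_1-u_2$. The states and adjoint states satisfy

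$$y_i=S(u_i-\mathtt a-f(y_i)),\qquad p_i=p^\circ+S(y_i-f'(y_i)p_i).$$

Since $\|y_i\|_\infty\lesssim\beta$, also $\|p_i-p^\circ\|_\infty\lesssim\beta$. Subtracting the state equations gives $\|y_1-y_2-Sw\|_\infty\lesssim\beta\|w\|$.

Next subtract the adjoint equations, and write the difference of the nonlinear terms as $(f'(y_1)-f'(y_2))p_1+f'(y_2)(p_1-p_2)$. This gives first $\|p_1-p_2\|_\infty\lesssim\|w\|$ and then, by (4.6),

$$p_1-p_2=S(W\,Sw+g),\qquad\|g\|_\infty\lesssim H^3\|w\|. \tag{4.8}$$

The same bounds, inserted into (4.1), give

$$|j''(u)w^2-Q(w)|\lesssim H^3\|w\|^2\qquad\forall\,u\in\mathbb U_{ad},\ w\in L^2(\Omega). \tag{4.9}$$

*Step 2: $u^\circ$ is a saddle point.* By (4.7), $w:=\phi1_{\Omega_\delta}$ belongs to $C_{u^\circ}$. We have $|Sw|\lesssim d$ and $\|Sw\|\ge(Sw,\phi)=\lambda^{-1}(1-O(\delta^3))$. Since $\delta^3=H^{9/4}$,

$$Q(w)\le\nu(1-\Lambda^2/\lambda^2)+O(\delta^3)<0.$$

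*Step 3: every other stationary control reaches $\mathtt b$.* Let $u=\mathtt a+v$ be stationary, with $v\ne0$ and adjoint state $p$. Put $\tilde v:=(p^\circ-p)/\nu$, so that

$$v=\Pi_{[0,\beta]}\big(\tilde v-\mathtt a(1-\chi)\big).$$

By (4.8), $\|\nabla\tilde v\|_\infty\lesssim\|v\|$. Hence $0\le v\le|\tilde v|\lesssim\|v\|d$, and consequently $|Sv|\lesssim\|v\|d$. Since $d^2\lesssim\phi$, we get $\|v\|^3\le\int v^3\lesssim\|v\|^2(v,\phi)$. Thus $(v,\phi)\gtrsim\|v\|$.

Testing (4.8) with $\phi$ now yields

$$(\tilde v-v,\phi)=(\Lambda^2/\lambda^2-1)(v,\phi)+O(\delta^3\|v\|)\gtrsim H^2\|v\|.$$

The layer $\Omega\setminus\Omega_\delta$ contributes $O(\delta^3\|v\|)$ to the left side. On $\Omega_\delta$ we have $\tilde v-v\le(\tilde v-\beta)_+$. Therefore

$$\int_A(\tilde v-\beta)\gtrsim H^2\|v\|,\qquad A:=\{\tilde v>\beta\}. \tag{4.10}$$

In particular, the open set $A$ is nonempty. On $A$ we have $\beta\lesssim\|v\|d\le\beta d$. So $\|v\|\gtrsim\beta$, and $d\gtrsim1$ on $A$. It follows that $\chi=1$, $u=\mathtt b$, $p+\nu u<0$, and $\phi\gtrsim1$ on $A$.

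Every point of $A$ lies within $|A|^{1/2}$ of $\partial A$. The integral in (4.10) is therefore $\lesssim\|v\||A|^{3/2}$, and we conclude that $|A|\gtrsim H^{4/3}$.

*Step 4: second order condition and uniqueness.* For $w=t\phi+w^\perp$, an eigenfunction expansion gives

$$Q(w)\ge\nu(\|w\|^2-\Lambda^2\|Sw\|^2)\ge c_1\|w^\perp\|^2-c_2H^2t^2, \tag{4.11}$$

with $c_1,c_2>0$ independent of $H$. If $w=0$ on $A$, then $\|w^\perp\|^2\ge t^2\|\phi\|_A^2\gtrsim H^{4/3}t^2$. Thus

$$Q(w)\gtrsim H^{4/3}\|w\|^2\qquad\text{whenever }w=0\text{ on }A. \tag{4.12}$$

Critical directions at $u$ vanish on $A$. By (4.9), $u$ satisfies the second order sufficient condition.

Now let $u_1,u_2\ne u^\circ$ be stationary, with associated $\tilde v_i$ and $A_i$. Write $w=u_1-u_2=t\phi+w^\perp$, where we may assume $t\ge0$. Adding the two variational inequalities and using (4.8) gives $Q(w)\le O(H^3)\|w\|^2$. By (4.11), $\|w^\perp\|\lesssim Ht$. Using (4.8) again,

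$$\|\tilde v_1-\tilde v_2-\Lambda^2\lambda^{-2}t\phi\|_\infty\lesssim(H+\delta^{1/2})\,t.$$

Hence $\tilde v_1\ge\tilde v_2>\beta$ on $A_2$, and $w=0$ there. Now (4.12) forces $w=0$.

A global minimizer exists and, by Step 2, differs from $u^\circ$. This completes the proof. ∎

## 5. A posteriori error analysis: The center is never refined

For $\mathscr T\in\mathbb T$, define

$$\rho:=p^\circ-Rp^\circ,\qquad\xi_T:=\eta_T(\rho),\qquad\xi:=\max_{T\in\mathscr T}\xi_T .$$

We first measure the pollution caused by the boundary layer of $p^\circ$ in terms of $\xi$. The duality argument is related to the pointwise a posteriori estimates of [16]. It is the step that confines our method to two dimensions.

**Lemma 5.1 (pollution).** *For every $\mathscr T\in\mathbb T$ we have $\xi>0$ and*

$$\|\rho\|_{16}\lesssim\min\{1,\xi\},\qquad\|\rho\|\lesssim H^{3/8}\xi,\qquad\|\rho\|_{16/15}\lesssim H^{5/8}\xi. \tag{5.1}$$

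*If $T$ meets $\Omega_{1/4}$, then $\xi_T\lesssim H^{3/8}\xi$.*

*Proof.* We proceed in two steps.

*Step 1: duality.* Let $\Xi$ be the piecewise constant function with values $\xi_T$. For $g\in L^2(\Omega)$ and $w=Sg$, we have $(\rho,g)=\mathcal B(\rho,w-Iw)$. Integrate by parts elementwise. The $L^1$-norms of the element and jump residuals of $T$ are $\lesssim\xi_T$. In two dimensions, $\|w-Iw\|_{L^\infty(T)}\lesssim\|D^2w\|_{L^1(T)}$. Therefore

$$|(\rho,g)|\lesssim\int_\Omega\Xi\,|D^2Sg|. \tag{5.2}$$

By (3.1),

$$\|\rho\|_s\lesssim\|\Xi\|_s\le\xi,\qquad s\in\{\tfrac{16}{15},2,16\}. \tag{5.3}$$

Since $p^\circ\notin\mathbb V(\mathscr T)$, this shows $\xi>0$. Moreover, $\|D^2p^\circ\|\lesssim\delta^{-3/2}=H^{-9/8}$. By (3.2) and the Gagliardo–Nirenberg inequality,

$$\|\rho\|_{16}\lesssim\|\rho\|^{1/8}\|\nabla\rho\|^{7/8}\lesssim1 .$$

*Step 2: localization.* Apply (3.5) with $\zeta=(d-2\delta)_+$. Since $D^2p^\circ=0$ on $\omega_\zeta$, we obtain $\|\zeta\nabla\rho\|\lesssim\|\rho\|$. If $T$ meets $\Omega_{5\delta}$, then $\zeta\ge\delta$ on $\mathcal N_T$. Hence (3.3) gives

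$$\|\Xi\|_{\Omega_{5\delta}}\lesssim H\delta^{-1}\|\rho\|=H^{1/4}\|\rho\|.$$

The rest of $\Omega$ has area $O(\delta)$. So (5.3) yields

$$\|\rho\|_s\lesssim\delta^{1/s}\xi+H^{1/4}\|\rho\|,\qquad s\in\{\tfrac{16}{15},2\}.$$

For $s=2$ the last term is absorbed, and $\|\rho\|\lesssim H^{3/8}\xi$. For $s=16/15$ we then obtain the bound $(H^{45/64}+H^{5/8})\xi$.

Finally, if $T$ meets $\Omega_{1/4}$, then $\zeta\gtrsim1$ on $\mathcal N_T$, and (3.3) gives $\xi_T\lesssim\|\rho\|$. ∎

We next bound the response of the discrete optimality system to this pollution.

**Lemma 5.2 (discrete stationary points).** *Let $\mathscr T$ be centrally coarse and let $(y,p,u)$ be any discrete stationary triple. Then*

$$\|u-u^\circ\|_{16}\lesssim H^{-11/8}\xi, \tag{5.4}$$

*and, for every $T\in\mathscr T$,*

$$\mathcal E_{st,T}+|\mathcal E_{ad,T}-\xi_T|\lesssim H^{1/16}\xi,\qquad\mathcal E_{ct,T}\lesssim H^{1/16}\xi+h_T\|\nabla p^\circ\|_{H^1(T)}. \tag{5.5}$$

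*Proof.* Put $v:=u-u^\circ$, $q:=p-Rp^\circ$, and $z:=S_{\mathscr T}v$. Then $0\le v\le\beta$ and $p=p^\circ-\rho+q$.

*Step 1: linearization.* This step holds for every discrete admissible control. The discrete equations read

$$y=S_{\mathscr T}g_1,\quad g_1:=v-f(y),\qquad\quad q=S_{\mathscr T}g_2,\quad g_2:=y-f'(y)p .$$

Let $C_\infty$ be the constant of Lemma 3.1. Since $\|v\|\le\beta$ is small, the map $y\mapsto S_{\mathscr T}(v-f(y))$ preserves the ball $\{\|y\|_\infty\le2C_\infty\|v\|\}$ of $\mathbb V(\mathscr T)$. By Brouwer's theorem it has a fixed point there, and by monotonicity of $a$ this is the discrete state. Hence

$$\|y\|_\infty\lesssim\|v\|,\qquad\|y-z\|_\infty\lesssim\beta\|v\|.$$

By (5.1), $\|q\|_\infty\lesssim\|g_2\|_{16}\lesssim\|v\|(1+\|q\|_\infty)$. Absorbing the last term gives

$$\|q\|_\infty+\|g_2\|_{16}\lesssim\|v\|,\qquad\|g_1\|_{16}\lesssim\|v\|_{16}. \tag{5.6}$$

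Together with (4.6), these bounds show that

$$\|g_2-(W-\kappa\rho)z\|\lesssim H^3\|v\|. \tag{5.7}$$

*Step 2: the control.* Test the discrete variational inequality with $u^\circ$ and use (4.7). This gives $\nu\|v\|^2+(q,v)\le(\rho,v)$. Since $(q,v)=(g_2,z)$, (5.7) implies

$$\nu\|v\|^2+(Wz,z)\le(\rho,v+\kappa z^2)+O(H^3)\|v\|^2.$$

On the other hand, Lemma 3.4 gives, for every $w\in L^2(\Omega)$,

$$\nu\|w\|^2+(W\,S_{\mathscr T}w,S_{\mathscr T}w)\ge\nu\Big(1-\frac{\Lambda^2}{(\Lambda+\gamma H^2)^2}\Big)\|w\|^2\gtrsim H^2\|w\|^2. \tag{5.8}$$

Since $\|z^2\|_\infty\lesssim\|v\|^2\le\|v\|_{16}$, we obtain

$$H^2\|v\|^2\lesssim\|\rho\|_{16/15}\|v\|_{16}\lesssim H^{5/8}\xi\|v\|_{16}.$$

By (4.7), formula (4.2) also holds for the pair $(p^\circ,u^\circ)$. Therefore $\|v\|_{16}\le\nu^{-1}\|q-\rho\|_{16}\lesssim\|v\|+\xi$. Combining the two estimates gives

$$\|v\|_{16}^2\lesssim H^{-11/8}\xi\|v\|_{16}+\xi^2,$$

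which implies (5.4).

*Step 3: the indicators.* By definition,

$$\mathcal E_{st,T}=\eta_T(Sg_1-S_{\mathscr T}g_1),\qquad\mathcal E_{ad,T}=\eta_T(\rho+Sg_2-S_{\mathscr T}g_2). \tag{5.9}$$

Since $\frac{23}{16}-\frac{11}8=\frac1{16}$, the first estimate in (5.5) follows from Lemma 3.3, (5.6), and (5.4).

For the second, insert $p=p^\circ-\rho+q$ into (4.3). Lemma 3.3 controls the term with $q$. For the term with $\rho$, use (5.1) and the scaled interpolation inequality $h_T\|\nabla\rho\|_T\lesssim\|\rho\|_T+h_T^2\|D^2p^\circ\|_T$. ∎

**Theorem 5.3 (the center stays coarse).** *For the data (4.4)–(4.6), every mesh of every run is centrally coarse, and $\max_T\mathcal E_{ocp,T}\ge\xi/2>0$ on it.*

*Proof.* The initial mesh is centrally coarse. Suppose that $\mathscr T_k$ is. By (5.5), $\max_T\mathcal E_{ocp,T}\ge\xi/2$.

If $T$ meets $\Omega_{1/4}$, then $\nabla p^\circ=0$ on $T$. Lemmas 5.1 and 5.2 give $\mathcal E_{ocp,T}\lesssim H^{1/16}\xi$, so $\mathcal E_{ocp,T}<\theta\xi/2$ and $T$ is not marked. Since $5H<\frac13-\frac14$, property (M1) shows that $\mathscr T_{k+1}$ is centrally coarse. ∎

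## 6. A posteriori error analysis: Convergence to the saddle point

It remains to prove that the estimator decays at the optimal rate. The optimality theorem of [6] concerns a modified maximum strategy, so we argue directly. We use Widman's hole-filling technique [21] to show that large indicators occur only on elements that are not too small.

**Lemma 6.1 (indicators on small elements).** *For every $\varepsilon>0$ there is $C_{H,\varepsilon}$ such that $\xi_T\le\varepsilon\xi+C_{H,\varepsilon}h_T^2$ for all $T\in\mathscr T\in\mathbb T$.*

*Proof.* Extend the mesh to $\mathbb R^2$ by reflection, and extend $p^\circ$ and $\rho$ oddly. Galerkin orthogonality then holds for all compactly supported, continuous, piecewise linear test functions, since folding such a function back with signs gives an element of $\mathbb V(\mathscr T)$. By Lemma 3.1, $\|\rho\|_\infty\le C_H$.

*Step 1: a bound in BMO.* By (5.2) and the Hahn–Banach theorem, there is a matrix field $\Theta$ with $\|\Theta\|_\infty\lesssim\xi$ and $(\rho,g)=(\Theta,D^2Sg)$ for all $g\in L^2(\Omega)$. Extend its diagonal entries oddly and its other entries evenly. On the torus $(\mathbb R/2\mathbb Z)^2$ we then have

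$$\rho=\sum_{i,j}\partial_i\partial_jL^{-1}\Theta_{ij}.$$

Calderón–Zygmund operators map $L^\infty$ to BMO [18, Chapter IV]. With the John–Nirenberg inequality, every disc $B$ therefore satisfies

$$\min_{m\in\mathbb R}\|\rho-m\|_B^2\lesssim|B|\,\xi^2. \tag{6.1}$$

*Step 2: decay of the local energy.* Fix $T$ and $x_0\in T$. Let $B_r$ be the disc of radius $r$ about $x_0$, and put $E(r):=\|\nabla I\rho\|_{B_r}^2$. By shape regularity there is an absolute $K\ge2$ such that, for $r\ge h_T$, every element meeting $B_r$ lies in $B_{Kr}$. Put

$$M:=2K^2,\qquad\zeta:=\min\{Kr,(2Kr-|x-x_0|)_+\}.$$

The elements on which $\zeta\not\equiv0$ lie in $B_{Mr}$. Those on which $\zeta$ is nonconstant lie in $B_{Mr}\setminus B_r$.

Apply Lemma 3.2 to $z=I\rho-m$, with $m\in\mathbb R$. Use the field (3.4) with $w=p^\circ$ and with $s$ the first coordinate of $x_0$, so that $|G|\le C_Hr$ on $B_{Mr}$. We obtain

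$$E(r)\lesssim r^{-2}\|I\rho-m\|_{B_{Mr}\setminus B_r}^2+C_Hr^4,\qquad r\ge h_T. \tag{6.2}$$

We use (6.2) twice. First, $|I\rho-\rho|\le C_Hr^2$ on $B_{Mr}$, so (6.1) gives $E(r)\le C_H(\xi^2+r^4)$. Second, Poincaré's inequality on the annulus gives $E(r)\lesssim E(Mr)-E(r)+C_Hr^4$. Filling the hole, we find an absolute $\vartheta<1$ with

$$E(r)\le\vartheta E(Mr)+C_Hr^4 .$$

Iterate this $\ell$ times from $r=3h_T$ and then apply the first bound. The result is

$$E(3h_T)\le C_H\vartheta^\ell\xi^2+C_{H,\ell}h_T^4.$$

Since $\mathcal N_T\subset B_{3h_T}$, (3.3) gives $\xi_T\le C_H(E(3h_T)^{1/2}+h_T^2)$. Choose $\ell$ large. ∎

We can now prove the main result.

**Theorem 6.2 (convergence to a saddle point).** *Let $\Omega=(0,1)^2$, $\nu>0$, and $\theta\in(0,1]$. Let $\alpha\in C^2(\mathbb R)$ be nondecreasing and not affine. There is $H_0>0$ with the following property. For every uniform initial mesh of size $H\le H_0$, there are a translate $a=\alpha(t_0+\cdot)+\mathrm{const}$, bounds with $0<\mathtt b-\mathtt a\le H^3$, and $y_\Omega\in C_c^\infty(\Omega)$ such that:*

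*(i) Problem (1.1)–(1.3) has exactly two stationary controls. One is a saddle point $u^\circ$, with state $0$ and adjoint state $p^\circ$. The other is the global minimizer $\bar u$, which satisfies the second order sufficient condition. Moreover,*

$$\|\bar u-u^\circ\|_\infty=\mathtt b-\mathtt a,\qquad\|\bar u-u^\circ\|\gtrsim\mathtt b-\mathtt a.$$

*(ii) Every run satisfies, with $N_k:=\#\mathscr T_k\to\infty$,*

$$C_H^{-1}N_k^{-1/2}\le\mathcal E_{ocp}\le C_HN_k^{-1/2},$$

$$\|\nabla y_k\|+\|\nabla(p_k-p^\circ)\|+\|u_k-u^\circ\|\le C_HN_k^{-1/2}.$$

*(iii) For all large $k$, $j_{\mathscr T_k}''(u)w^2\gtrsim H^2\|w\|^2$ for every discrete admissible $u$ and every $w\in L^2(\Omega)$. In particular, $u_k$ is then the only discrete stationary control and is the global discrete minimizer.*

*Proof.* Take the data of section 4.3. Part (i) is Theorem 4.1. By Theorem 5.3, Lemma 5.2 applies at every step. We write $\rho_k$ and $\xi^{(k)}$ for the quantities of section 5 on $\mathscr T_k$, and $h_k$ for the mesh size function.

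*Step 1: size of the marked elements.* Let $T\in\mathscr M_l$. Theorem 5.3, (5.5), and Lemma 6.1 with $\varepsilon=\theta/8$ give

$$\tfrac\theta2\xi^{(l)}\le\mathcal E_{ocp,T}\le\big(\tfrac\theta8+O(H^{1/16})\big)\xi^{(l)}+C_Hh_T^2 .$$

Thus $\xi^{(l)}\le C_Hh_T^2$. By (M2), every $T\in\mathscr T_k$ satisfies $\min_{l\le k}\xi^{(l)}\le C_H|T|$. Summing over $T$ yields

$$N_k\min_{l\le k}\xi^{(l)}\le C_H. \tag{6.3}$$

*Step 2: the rate for $\rho_k$.* Put $\mathsf e_k:=\|\nabla\rho_k\|+\|h_k\Delta p^\circ\|$. The standard upper and lower residual bounds [20] give

$$\mathsf e_k^2\lesssim\sum_{T\in\mathscr T_k}\xi_T^2\lesssim\mathsf e_k^2 .$$

The spaces are nested, so $\mathsf e_k\lesssim\mathsf e_l$ for $l\le k$. Choosing the index $l$ that attains the minimum in (6.3), we obtain

$$\mathsf e_k\lesssim N_l^{1/2}\xi^{(l)}\le C_HN_k^{-1/2}.$$

Conversely, the Cauchy–Schwarz inequality gives $0<\|\Delta p^\circ\|_1\le N_k^{1/2}\mathsf e_k$.

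*Step 3: proof of (ii).* By (5.4) and (5.6),

$$\|u_k-u^\circ\|+\|g_1\|+\|g_2\|\le C_H\xi^{(k)}\le C_H\mathsf e_k.$$

Since $y_k=S_{\mathscr T_k}g_1$ and $p_k-p^\circ=S_{\mathscr T_k}g_2-\rho_k$, the error bound follows.

From (5.9), (3.3), and (3.2),

$$\mathcal E_{st}+\Big|\mathcal E_{ad}-\Big(\sum_T\xi_T^2\Big)^{1/2}\Big|\le C_H\xi^{(k)} .$$

Also $\mathcal E_{ct}\le\nu^{-1}\|p_k-p^\circ\|+\|u_k-u^\circ\|$. Hence $\mathcal E_{ocp}\le C_H\mathsf e_k$. Since $\xi^{(k)}\le2\mathcal E_{ocp}$, the same display gives $\mathsf e_k\le C_H\mathcal E_{ocp}$. Each step adds an element, so $N_k\to\infty$.

*Step 4: proof of (iii).* Formula (4.1) holds for $j_{\mathscr T_k}$ with the discrete $y,p$ and with $z=S_{\mathscr T_k}(w-f'(y)z)$. Step 1 of the proof of Lemma 5.2 gives

$$\|z-S_{\mathscr T_k}w\|_\infty\lesssim H^3\|w\|,\qquad\|1-p\,a''(y)-W\|\lesssim H^3+\|\rho_k\|.$$

Since $\|\rho_k\|\to0$, the claim follows from (5.8). ∎

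**Remark 6.3 (failure of reliability).** In this example the estimator tends to zero, while the distance to the only local minimizer tends to a positive number. So (1.5) fails for every constant $C$.

To see directly that (1.4) fails, put $\tilde u_k:=\Pi_{[\mathtt a,\mathtt b]}(-p_k/\nu)$. By [2, Theorem 7], (1.4) implies

$$\tfrac\mu2\|\tilde u_k-\bar u\|^2\le(j'(\tilde u_k)-j'(\bar u))(\tilde u_k-\bar u).$$

But $\tilde u_k\to u^\circ$, and both $u^\circ$ and $\bar u$ are stationary, so the right side has a nonpositive limit. Hence (1.4) fails for all large $k$.

**Remark 6.4 (scaling and other indicators).** Replace $a(t)$ by $\beta^{-1}a(\beta t)$, and divide $y_\Omega$, $\mathtt a$, and $\mathtt b$ by $\beta$. This divides all variables and indicators by $\beta$ and leaves the meshes unchanged. The box then has width one, and the limiting control error is bounded below independently of $H$.

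The proof of the error bound in (ii) uses the control indicator only through (4.3). The iterates therefore also converge to $u^\circ$ if $\mathcal E_{ct,T}$ is replaced by the indicator $h_T\|\nabla p\|_T$ of Liu and Yan, with which [2] compares its estimator.

## 7. Extensions

### 7.1. Convergence to a nonglobal minimizer

The saddle point $u^\circ$ lacks strict complementarity, but a wrong limit does not require this. Add a small $\sigma>0$ to $a$, $\mathtt a$, and $\mathtt b$, keeping $p^\circ$ and $y_\Omega$. Sections 5 and 6 use only the inequality in (4.7), so parts (ii) and (iii) of Theorem 6.2 remain valid.

Now $p^\circ+\nu u^\circ\ge\nu\sigma$, so $C_{u^\circ}=\{0\}$ and $u^\circ$ is a strict local minimizer. As a function of $v=u-u^\circ$, the cost has changed by $\nu\sigma\int_\Omega v$ plus a constant. Hence $u^\circ$ is not globally optimal for small $\sigma$. Global discrete minimizers then converge to a strictly complementary local minimizer that is not global.

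### 7.2. Desired states that are nowhere affine

Our desired state is constant on $\Omega_\delta$. The next result shows that a feature of this kind is necessary. Its proof adapts the arguments of [14] and the nondegeneracy idea of [8].

**Proposition 7.1 (a converse).** *Let $a\in C^2(\mathbb R)$ satisfy $0\le a'(t)\le Ce^{C|t|}$, and let $H$, $\nu$, $\mathtt a$, $\mathtt b$ be arbitrary. Suppose that $y_\Omega$ is not a.e. equal to an affine function on any nonempty open set. Then $\|h_k\|_\infty\to0$ along every run. If the $u_k$ are global discrete minimizers, their $L^2$-distance to the set of global minimizers tends to zero.*

*Proof.* The functions $y_k$ and $p_k$ are bounded in $H_0^1(\Omega)$. By Trudinger's inequality, the residuals

$$r_k:=u_k-a(y_k),\qquad s_k:=y_k-y_\Omega-a'(y_k)p_k$$

are bounded in $L^2(\Omega)$. Now $y_k$ and $p_k$ are the Ritz projections, for $-\Delta$, of $(-\Delta)^{-1}r_k$ and $(-\Delta)^{-1}s_k$. Projections onto nested spaces converge strongly, so both sequences are precompact in $H_0^1(\Omega)$.

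Choose $T_k\in\mathscr M_k$. These elements are distinct, so $h_{T_k}\to0$. By inverse estimates, (4.3), and precompactness,

$$\theta\max_T\mathcal E_{ocp,T}\le\mathcal E_{ocp,T_k}\le C\big(h_{T_k}+\|\nabla y_k\|_{\mathcal N_{T_k}}+\|\nabla p_k\|_{\mathcal N_{T_k}}\big)\to0 .$$

Suppose that $\|h_k\|_\infty\not\to0$. Then some element $T$ belongs to all meshes from some step on, and $r_k,s_k\to0$ in $L^2(T)$. Along a subsequence, $y_k|_T$ and $p_k|_T$ tend to affine functions $y$ and $p$, and $u_k|_T$ tends to a constant. Thus $a(y)$ is constant on $T$, and $y_\Omega=y-a'(y)p$ there. Either $y$ is constant or $a'(y)=0$ on $T$. In both cases $y_\Omega$ is affine on $T$, a contradiction.

By precompactness and (4.2), every subsequence has a further subsequence along which $(y_k,p_k,u_k)$ converges strongly. Since $\|h_k\|_\infty\to0$, the limit state is the state of the limit control $u$. Let $w\in\mathbb U_{ad}$, and let $w_k$ be its elementwise mean on $\mathscr T_k$. For global discrete minimizers,

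$$j(u)=\lim j_{\mathscr T_k}(u_k)\le\lim j_{\mathscr T_k}(w_k)=j(w).$$

So $u$ is a global minimizer. ∎

### 7.3. Open sets of desired states

In view of Proposition 7.1, permanent failure is exceptional among desired states. Failure down to any prescribed tolerance, however, persists under perturbation.

**Corollary 7.2 (stability of the failure).** *Take the data of Theorem 6.2 and $\varepsilon>0$. There are $K\in\mathbb N$ and an $L^2$-neighborhood of $y_\Omega$ with the following property. For every desired state in it, every run has $\mathcal E_{ocp}<\varepsilon$ at step $K$, while*

$$\|u_K-\hat u\|>\tfrac12\|u^\circ-\bar u\|$$

*for every global minimizer $\hat u$ of the perturbed problem.*

*Proof.* Since $N_k\ge k$, we can choose $K$ so that every unperturbed run has $\mathcal E_{ocp}<\varepsilon$ and $\|u_K-u^\circ\|<\frac12\|u^\circ-\bar u\|$ at step $K$.

Suppose the claim fails along a sequence of desired states tending to $y_\Omega$. Only finitely many meshes can occur up to step $K$. Along a subsequence, these meshes and the marked sets are therefore fixed, and the discrete triples converge. Stationarity and the marking condition pass to the limit, so the limit is the beginning of an unperturbed run.

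The perturbed global minimizers converge to $\bar u$ in $L^2(\Omega)$. Indeed, their weak limits are globally optimal, $\bar u$ is the only global minimizer, and convergence of the costs gives convergence of the norms. This contradicts the choice of $K$. ∎

### 7.4. Conclusions

- For every nonaffine monotone $C^2$ nonlinearity, up to translation, the reliability estimate (1.5) needs a hypothesis such as (1.4). Uniqueness of the minimizer, the second order sufficient condition, and global discrete solves do not replace it, even together.
- Optimal decay of $\mathcal E_{ocp}$ and uniformly positive discrete Hessians do not certify that the limit is a local minimizer.
- The examples are two dimensional and use maximum marking. Their data depend on the initial mesh, and we have not quantified $H_0$. We do not know whether the same failure occurs in three dimensions or for bulk marking with minimal sets.

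## References

[1] A. Ahmad Ali, K. Deckelnick, and M. Hinze, *Error analysis for global minima of semilinear optimal control problems*, arXiv:1705.01201.

[2] A. Allendes, F. Fuica, E. Otárola, and D. Quero, *A posteriori error estimates for semilinear optimal control problems*, arXiv:1911.09628. Theorem numbers refer to the arXiv version.

[3] N. Arada, E. Casas, and F. Tröltzsch, *Error estimates for the numerical approximation of a semilinear elliptic control problem*, Comput. Optim. Appl., 23 (2002), pp. 201–229.

[4] P. G. Ciarlet and P.-A. Raviart, *Maximum principle and uniform convergence for the finite element method*, Comput. Methods Appl. Mech. Engrg., 2 (1973), pp. 17–31.

[5] A. Demlow, J. Guzmán, and A. H. Schatz, *Local energy estimates for the finite element method on sharply varying grids*, Math. Comp., 80 (2011), pp. 1–9.

[6] L. Diening, C. Kreuzer, and R. Stevenson, *Instance optimality of the adaptive maximum strategy*, Found. Comput. Math., 16 (2016), pp. 33–68.

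[7] F. Fuica and N. Jork, *Adaptive finite element method for an unregularized semilinear optimal control problem*, arXiv:2505.04439.

[8] E. M. Garau, P. Morin, and C. Zuppa, *Convergence of adaptive finite element methods for eigenvalue problems*, Math. Models Methods Appl. Sci., 19 (2009), pp. 721–747.

[9] W. Gong and N. Yan, *Adaptive finite element method for elliptic optimal control problems: convergence and optimality*, Numer. Math., 135 (2017), pp. 1121–1170.

[10] B. Jin, Y. Xu, and J. Zou, *A convergent adaptive finite element method for electrical impedance tomography*, IMA J. Numer. Anal., 37 (2017), pp. 1520–1550.

[11] K. Kohls, C. Kreuzer, A. Rösch, and K. G. Siebert, *Convergence of adaptive finite elements for optimal control problems with control constraints*, North-West. Eur. J. Math., 4 (2018).

[12] K. Kohls, A. Rösch, and K. G. Siebert, *A posteriori error analysis of optimal control problems with control constraints*, SIAM J. Control Optim., 52 (2014), pp. 1832–1861.

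[13] W. Liu and N. Yan, *A posteriori error estimates for control problems governed by nonlinear elliptic equations*, Appl. Numer. Math., 47 (2003), pp. 173–187.

[14] P. Morin, K. G. Siebert, and A. Veeser, *A basic convergence result for conforming adaptive finite elements*, Math. Models Methods Appl. Sci., 18 (2008), pp. 707–737.

[15] J. A. Nitsche and A. H. Schatz, *Interior estimates for Ritz–Galerkin methods*, Math. Comp., 28 (1974), pp. 937–958.

[16] R. H. Nochetto, *Pointwise a posteriori error estimates for elliptic problems on highly graded meshes*, Math. Comp., 64 (1995), pp. 1–22.

[17] A. Rösch and D. Wachsmuth, *Numerical verification of optimality conditions*, SIAM J. Control Optim., 47 (2008), pp. 2557–2581.

[18] E. M. Stein, *Harmonic Analysis: Real-Variable Methods, Orthogonality, and Oscillatory Integrals*, Princeton University Press, 1993.

[19] F. Tröltzsch, *Optimal Control of Partial Differential Equations*, American Mathematical Society, 2010.

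[20] R. Verfürth, *A Posteriori Error Estimation Techniques for Finite Element Methods*, Oxford University Press, 2013.

[21] K.-O. Widman, *Hölder continuity of solutions of elliptic systems*, Manuscripta Math., 5 (1971), pp. 299–308.
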